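# An Uncertainty Principle for Feature Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to attach error bars to an explanation is to pass a distribution over models, such as a Gaussian process (GP) posterior, through a feature attribution method. We ask whether these error bars cover the attributions of the function that generated the data. For integrated gradients (IG), we prove an impossibility theorem. In regression over a Hölder ball of known smoothness, *every* prior on the ball gives IG credible intervals whose worst-case coverage tends to zero, for all but a vanishing fraction of input–baseline pairs. The cause is an uncertainty principle that holds for any data-dependent distribution over models: valid IG error bars force the product of the error bars for predictions and for gradients to be polynomially larger than optimal. The principle is sharp. We then determine, among all averages of monotone path methods, exactly which ones receive valid error bars from a Matérn GP of the correct smoothness. They are the same methods for which its posterior mean is minimax optimal. They include Shapley values and IG averaged over a smooth distribution of baselines.

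**Keywords:** feature attribution, Gaussian processes, integrated gradients, frequentist coverage, minimax rates

## 1. Introduction

Feature attributions divide a prediction among the input features. In medicine and science they are often read as statements about the process that produced the data. Such a reading needs a measure of uncertainty, because a fitted model is only an estimate of that process.

Bayesian learning offers a convenient measure. A posterior over models induces a posterior over attributions, whose standard deviation can be drawn as an error bar. Butler, Feng and Djurić (2024) carried this out for Gaussian process regression (GPR) and the integrated gradients (IG) of Sundararajan et al. (2017). They showed that the attributions are again Gaussian processes and found their means and variances in closed form. The same construction applies to Bayesian neural networks, bootstrap samples and deep ensembles.

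In this paper, we study whether the resulting intervals contain the true attributions. We work in a favorable setting, where the likelihood is correct, the smoothness is known, and the data surround the whole path from baseline to input. A suitable GP then has valid intervals of optimal width for every prediction and every partial derivative. One might expect the same for IG, which is an average of partial derivatives. We show that this fails, and that no other prior on the model class does better.

### 1.1 Related Work

Posterior distributions of attributions were studied for GPs by Seitz (2022), Chau et al. (2023) and Butler et al. (2024), and for neural networks by Bykov et al. (2021). These works do not establish frequentist coverage. Frequentist theory has concentrated on Shapley values, locally (Miftachov et al., 2024) and through global summaries (Whitehouse et al., 2026). The impossibility theorems of Bilodeau et al. (2024) concern what exact attributions reveal about a known model, and involve no estimation.

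Credible sets can undercover in infinite dimensions (Cox, 1993; Freedman, 1999). Knapik et al. (2011) determined the coverage of linear functionals for a scale of Gaussian sequence priors, and Szabó et al. (2015) analyzed failures caused by adapting to unknown smoothness. Our obstruction applies to all priors on the model class and occurs with known smoothness.

The closest general obstruction is due to Bickel and Ritov (2003) and Ritov et al. (2014). They show that no estimator, Bayesian or not, is optimal both for a signal and for all of its bounded linear functionals. Our result concerns most members of one finite-dimensional family. For this family, a single confidence set of models is simultaneously optimal up to logarithms (Corollary 4), so the obstruction comes from representing uncertainty by a distribution.

Several of our tools are classical:

- Lower bounds on interval length go back to Donoho (1994) and Low (1997).
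- Integration along lines gains half a derivative, as is well known in tomography (Natterer, 1986).
- Ritov et al. (2014), among others, bound posterior spread by the risk of a frequentist estimator.
- The equivalent kernel method is due to Silverman (1984). Yang et al. (2017) used it for pointwise GP coverage.

Chen and Gao (2025) found minimax rates for integrals of a regression function over submanifolds. Our rate for IG is the analogue for a transverse derivative.

### 1.2 Contributions

We prove an inequality that limits the coverage of IG intervals under any distribution over models (Theorem 1). It implies that every prior on the model class fails, as does every Gaussian prior with differentiable draws that is less than half a derivative rougher than the class (Theorem 2). For the Matérn GP, we give one explicit function whose attributions are missed at nearly all inputs (Theorem 3).

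We then turn to general path methods. IG has the slowest minimax rate among them (Theorem 4). A single condition on the method decides whether the Matérn GP has valid error bars and whether it is rate optimal (Theorem 5).

Finally, we give three remedies: average the baseline, roughen the prior by a prescribed amount, or report a set of models. The second shows that Theorem 1 is sharp.

## 2. The Attribution Inference Problem

Fix $D\ge2$, $s>1$ and $\sigma>0$. We observe

$$y_n=F(X_n)+\varepsilon_n,\qquad n=1,\dots,N,$$

where the $X_n$ are uniform on $\mathcal X=[0,1]^D$, the $\varepsilon_n$ are $\mathcal N(0,\sigma^2)$, and all are independent. We write $P_F$ and $\mathbb E_F$ for probability and expectation under $F$. Inputs $x$ and baselines $\tilde x$ lie in a fixed closed cube $B$ in the interior of $\mathcal X$.

Fix a compactly supported orthonormal wavelet basis $\{\psi_{jk}\}$ of $L^2(\mathbb R^D)$ with more than $s$ derivatives, with the scaling functions included at level $j=0$. The model class is

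$$\mathcal F=\{F:\|F\|_s\le1\},\qquad \|F\|_s=\sup_{j,k}2^{j(s+D/2)}|\langle F,\psi_{jk}\rangle|.$$

This is the standard Hölder–Zygmund norm. For non-integer $s$ it is equivalent to the usual Hölder norm (Giné and Nickl, 2016, Section 4.3).

**Notation:** We write $\partial_i=\partial/\partial x_i$, and $Z$ denotes a standard normal variable. Constants implied by $\lesssim$ and $\asymp$ do not depend on $N$, on $F\in\mathcal F$, or on the GP amplitude $\tau$ introduced below. We set

$$r_N=N^{-\frac{s}{2s+D}},\qquad \delta_N=N^{-\frac1{2s+D-1}},\qquad \rho_N=\delta_N^{\,s-1}.$$

The minimax rates for $F(x)$ and $\partial_iF(x)$ are $r_N$ and $N^{-(s-1)/(2s+D)}$ (Stone, 1980).

### 2.1 Motivation: Errors along a Path

The following heuristic is not used in the proofs. Think of a regression method as working on cells of side $h$, with a gradient error of size $h^{s-1}$ in each cell. The segment from baseline to input crosses about $1/h$ cells. If the posterior regards their errors as independent, it assigns their average a standard deviation of $h^{s-1/2}$. The true errors may share a sign, in which case the average has size $h^{s-1}$.

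A prior could anticipate this along one line by correlating the errors there. We will see that no distribution over smooth functions can do so along most lines at once.

### 2.2 Integrated Gradients and Path Methods

The IG attribution to feature $i$ is

$$\mathrm{IG}_i(x,\tilde x|F)=(x_i-\tilde x_i)\int_0^1\partial_iF(\tilde x+t(x-\tilde x))\,dt .$$

We call $(x,\tilde x)$ a *query*. For a fixed feature $i$ and $d>0$, let

$$Q_d=\{(x,\tilde x)\in B^2:\ |x_i-\tilde x_i|\ge d\text{ and }|x_k-\tilde x_k|\ge d\text{ for some }k\ne i\}.$$

Almost every query lies in some $Q_d$, and we call such queries *oblique*.

More generally, a *path method* at $x$ is a probability law on Lipschitz paths $\gamma:[0,1]\to B$ that are monotone in each coordinate and end at $x$, with $P(\gamma(0)\neq x)>0$. Its attributions are

$$\mathrm{attr}_i(F)=\mathbb E_\gamma\int_0^1\partial_iF(\gamma(t))\,d\gamma_i(t).$$

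They satisfy completeness: $\sum_i\mathrm{attr}_i(F)=F(x)-\mathbb E_\gamma F(\gamma(0))$.

For a fixed baseline, averages of monotone paths are the methods singled out by the axioms of linearity, completeness, dummy and non-decreasing positivity (Friedman, 2004; Lundstrom et al., 2022). Moving one feature at a time in uniformly random order gives the *Shapley value*, with a fixed or random baseline. Straight paths from a random baseline give *expected gradients* (Erion et al., 2021).

### 2.3 Error Bars and Coverage

An *ensemble* is a data-dependent probability distribution $\Pi$ on $C^1(B)$ with finite second moment. It need not be a posterior. For a bounded linear functional $L$ on $C^1(B)$, let $\widehat L$ and $\mathrm{sd}(L)$ be the mean and standard deviation of $L$ under $\Pi$. The error bar and its worst-case coverage are

$$I_z(L)=[\widehat L-z\,\mathrm{sd}(L),\ \widehat L+z\,\mathrm{sd}(L)],\qquad c_z(L)=\inf_{F\in\mathcal F}P_F\big(L(F)\in I_z(L)\big).$$

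We write $c_z(x,\tilde x)$ when $L=\mathrm{IG}_i(x,\tilde x|\cdot)$. By Chebyshev's inequality, an equal-tailed credible interval of fixed level lies inside $I_z$ for a fixed $z$. Our negative results therefore apply to those intervals too.

The overall uncertainty in predictions and in the $i$th partial derivative is measured by

$$S_0^2=\int_B\mathrm{Var}_\Pi\,F(u)\,du,\qquad S_i^2=\int_B\mathrm{Var}_\Pi\,\partial_iF(u)\,du .$$

## 3. Gaussian Process Regression

In this section, we collect the facts about GPR that we need. For a centered GP prior,

$$\mathrm{sd}(L)^2=\min_{w\in\mathbb R^N}\Big\{\mathrm{Var}_{\rm prior}\Big(L(F)-\sum_nw_nF(X_n)\Big)+\sigma^2|w|^2\Big\},\tag{1}$$

and $\widehat L=\sum_n w_ny_n$ for the minimizing weights. Let $\bar F$ be the posterior mean with each $y_n$ replaced by $F(X_n)$. Conditionally on the design,

$$\widehat L-L(F)=L(\bar F-F)+\varsigma Z,\qquad 0\le\varsigma\le\mathrm{sd}(L).\tag{2}$$

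We call $L(\bar F-F)$ the bias.

### 3.1 Covariance Functions

The Matérn kernel with smoothness $\nu>1$, amplitude $\tau$ and fixed length-scales $\ell_k$ is

$$k(x,x')=\frac{\tau^2}{(2\pi)^D}\int\frac{e^{\mathrm i\xi\cdot(x-x')}}{A(\xi)}d\xi,\qquad A(\xi)=\Big(1+\sum_k\ell_k^2\xi_k^2\Big)^m,\qquad m=\nu+\frac D2 .$$

We always assume $m>s$. Its draws have every Hölder smoothness below $\nu$ (van der Vaart and van Zanten, 2011). Define the bandwidth $h$ and the equivalent kernel $K_h$ by

$$h^{2m}=\frac{\sigma^2}{N\tau^2},\qquad \widehat K_h(\xi)=\frac1{1+h^{2m}A(\xi)}.$$

The *matched* GP has $\nu=s$ and fixed $\tau$, so that $h^s\asymp r_N$ for each fixed $\tau$.

### 3.2 Bias and Variance of Linear Functionals

Let $\varphi_0$ be a radial function whose Fourier transform is smooth, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. For $j\ge1$, set $\widehat\varphi_j(\xi)=\widehat\varphi_0(2^{-j}\xi)-\widehat\varphi_0(2^{1-j}\xi)$. Define

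$$L_j(u)=L(\varphi_j(\cdot-u)),\qquad W_j(L)=\|L_j\|_{L^1}=\sup_{\|G\|_\infty\le1}L(\varphi_j*G).$$

Thus $W_j(L)$ is the sensitivity of $L$ to bounded perturbations at length-scale $2^{-j}$. We also write $t_j=2^jh$ and

$$\|v\|_H^2=(2\pi)^{-D}\int A|\widehat v|^2,\qquad \|v\|_h^2=\|v\|_{L^2}^2+h^{2m}\|v\|_H^2.$$

Suppose that $h\to0$ and $h\ge N^{-b}$ for some $b<1/D$. There is an event $\Omega_N$, determined by the design and of probability at least $1-e^{-N^c}$, on which the next two lemmas hold for large $N$ and all bounded linear functionals $L$ on $C^1(B)$. They are proved in Appendix A.2.

**Lemma 1 (Posterior variance).**

$$\mathrm{sd}(L)^2\asymp\frac1N\sup_{v}\frac{L(v)^2}{\|v\|_h^2}\asymp\frac1N\sum_{j\ge0}\min(1,t_j^{-2m})\|L_j\|_{L^2}^2 .$$

**Lemma 2 (Bias).** *There is $\kappa>0$ such that for all $F\in\mathcal F$,*

$$|L(F-K_h*F)|\lesssim h^s\sum_j\min(t_j^{2m-s},t_j^{-s})W_j(L),$$

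$$|L(\bar F-K_h*F)|\lesssim h^{s+\kappa}\sum_j\min(1,t_j^{-2})W_j(L).$$

Table 1 lists the consequences, which are uniform over points and queries.

| Functional | Bias | Posterior standard deviation |
|---|---|---|
| $F(x)$ | $\lesssim h^s$ | $\asymp(Nh^D)^{-1/2}$ |
| $\partial_iF(x)$ | $\lesssim h^{s-1}$ | $\asymp(Nh^{D+2})^{-1/2}$ |
| Any path attribution | $\lesssim h^{s-1}$ | $\lesssim(Nh^{D+1})^{-1/2}$ |
| $\mathrm{IG}_i$ on $Q_d$ | $\lesssim h^{s-1}$ | $\asymp(Nh^{D+1})^{-1/2}$ |

*Table 1: Bias and spread of the Matérn posterior on $\Omega_N$.*

For the matched GP, the ratio of bias to standard deviation in the first two rows is at most $C/\tau$. Predictions and gradients therefore have intervals of optimal width with $\liminf_N c_z\ge P(|Z|\le z-C/\tau)$.

## 4. Limits on Error Bars for Integrated Gradients

In this section, we state the main theorem and apply it to several families of models.

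**Theorem 1 (Uncertainty principle).** *For each $d>0$ there is a constant $C$ such that, for every ensemble, every $N$, every $z>0$ and every $F_0\in\mathcal F$,*

$$\int_{Q_d}c_z(x,\tilde x)^4\,dx\,d\tilde x\ \le\ C\,\mathbb E_{F_0}\min\Big\{1,\ \frac{z^2S_0S_i}{\rho_N^2}\Big\}.$$

*In particular, suppose that for a fixed $z$ the coverage $c_z$ stays bounded away from zero on a fixed set of queries of positive measure. Then there is $c>0$ such that, under every $F_0\in\mathcal F$,*

$$S_0\,S_i\ \ge\ c\,N^{-\frac{2s-2}{2s+D-1}}\quad\text{with probability at least }c.$$

The proof, in Appendix A.4, combines two facts. The data cannot detect a perturbation in a thin tube around the path, so a valid interval must have length of order $\rho_N$. On the other hand, the IG variance of any ensemble, averaged over queries, is at most a constant times $S_0S_i$.

Error bars of optimal width have $S_0S_i\asymp N^{-(2s-1)/(2s+D)}$, which is smaller than $\rho_N^2$ by a power of $N$. An ensemble that attains these widths at even one true function therefore loses coverage for IG.

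For Bayesian posteriors, no hypothesis on the widths is needed. Write $\|F\|_{s',\mathcal X}$ for the smallest $\|\cdot\|_{s'}$ norm of an extension of $F|_{\mathcal X}$.

**Theorem 2 (Every prior fails).** *Let $\Pi$ be the posterior of a prior $\pi$, which may depend on $N$. Suppose that one of the following holds.*

1. *$\pi$ is any probability distribution on $\mathcal F$. In this case put $s'=s$.*
2. *$\pi$ is any GP with $\mathbb E_\pi\|F\|_{s',\mathcal X}^2\le R$, for fixed $R$ and fixed $s'$ with $\max(1,s-\frac12)<s'\le s$.*

*Then, for all $z>0$ and large $N$,*

$$\int_{Q_d}c_z(x,\tilde x)^4\,dx\,d\tilde x\le Cz^2N^{-\mu},\qquad \mu=\frac{(D+1)(2s'-2s+1)}{(2s'+D)(2s+D-1)}>0,$$

*where $C$ does not otherwise depend on $\pi$. Hence $c_z\to0$ in measure on $B^2$, even if $z$ grows like $N^a$ with $a<\mu/2$.*

The first case allows hierarchical and non-Gaussian priors of any form. The second allows nonstationary kernels. Coverage averaged over the prior is still exact. The theorem says that this average always conceals functions in the class at which coverage vanishes.

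### 4.1 SE and ARD-SE Kernels

The squared exponential kernel with automatic relevance determination (ARD-SE) is $\sigma_0^2\exp(-\sum_k(x_k-x_k')^2/2\ell_k^2)$. It is the kernel used by Butler et al. (2024). Here the failure occurs at every oblique query, and it survives tuning.

**Corollary 1 (Tuned ARD-SE kernels).** *Let $\sigma_0$, the $\ell_k$ and the noise variance $\widehat\sigma^2$ be chosen from the data by any rule. Suppose that under some $F_0\in\mathcal F$, with probability tending to one,*

$$N^{-b}\le\ell_k\le N^{R}\ \text{ for all }k,\qquad\sigma_0^2\le N^R,\qquad\widehat\sigma^2\le R,$$

*for fixed $R$ and $0<b<1/(2s+D-1)$. Then $c_z(x,\tilde x)\to0$ for every oblique query and every $z$.*

This range contains the length-scale that is optimal for prediction, which is $N^{-1/(2s+D)}$ up to logarithms (van der Vaart and van Zanten, 2007).

### 4.2 Matérn Kernels

In Theorem 2, the unfavorable function may depend on $N$ and on the query. For the matched GP, one function suffices for all sample sizes and nearly all inputs.

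**Theorem 3 (Failure at a single function).** *For every baseline $\tilde x\in B$ and feature $i$ there is $F_0\in\mathcal F$ such that, under the matched GP and for every $z$,*

$$\int_BP_{F_0}\big(\mathrm{IG}_i(x,\tilde x|F_0)\in I_z\big)\,dx\longrightarrow0 .$$

The function is a smooth envelope times a function of the ratio of two features, measured from the baseline. Corollary 1 and Theorem 3 are derived in Appendix B.

## 5. Attributions with Valid Error Bars

We now consider all path methods. For an estimator $\widehat a$ of the vector $\mathrm{attr}(F)$, define

$$e_N(\widehat a)=\inf\Big\{r:\sup_{F\in\mathcal F}P_F(|\widehat a-\mathrm{attr}(F)|>r)\le\tfrac14\Big\},\qquad e_N^*=\inf_{\widehat a}e_N(\widehat a).$$

**Theorem 4 (IG is the hardest path method).** *Every path method has $r_N\lesssim e_N^*\lesssim\rho_N$. For IG at an oblique query, $e_N^*\asymp\rho_N$.*

For example, take $D=2$ and $s=3/2$. Predictions can be learned at rate $N^{-3/10}$, and IG only at rate $N^{-1/8}$. The matched GP nevertheless reports IG error bars of width $N^{-1/5}$.

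### 5.1 Stable Methods

We call a path method *stable* if $\sup_{i,j}W_j(\mathrm{attr}_i)<\infty$. This property does not involve the kernel, the data or $s$.

**Theorem 5 (Classification of path methods).** *Fix a path method and use the matched GP. Let $\widehat a$ be the posterior mean of the attributions, and let $\mathrm{sd}^2=\sum_i\mathrm{sd}(\mathrm{attr}_i)^2$. The following are equivalent.*

- *(a) The method is stable.*
- *(b) For each $\alpha>0$ there is $z$ with $\liminf_N\inf_{F\in\mathcal F}P_F(|\widehat a-\mathrm{attr}(F)|\le z\,\mathrm{sd})\ge1-\alpha$.*
- *(c) The attributions are as accurate as the predictions: $e_N(\widehat a)=O(r_N)$.*
- *(d) The attributions are minimax optimal: $e_N(\widehat a)=O(e_N^*)$.*

*If these fail, the $\liminf$ in (b) is zero for every $z$.*

The idea is that a sensitivity $W$ multiplies the bias by $W$, while monotonicity of the paths lets it multiply the standard deviation by at most $\sqrt W$. Theorems 4 and 5 are proved in Appendix A.5, and the corollaries below in Appendix B.

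**Corollary 2 (Common methods).**

1. *The Shapley value is stable for every baseline distribution on $B$.*
2. *Expected gradients is stable when the baseline has a $C^2(\mathbb R^D)$ density supported in $B$.*
3. *A single path that is piecewise $C^1$ in arc length is stable if and only if it consists of finitely many segments parallel to the axes.*

*In cases 1 and 2, each feature with $P(\gamma_i(0)\neq x_i)>0$ has $\liminf_Nc_z(\mathrm{attr}_i)\ge P(|Z|\le z-C/\tau)$ under the matched GP.*

Replacing the baseline by a smooth distribution on a fixed ball, however small, thus restores coverage. It also improves the minimax rate from $\rho_N$ to $r_N$.

### 5.2 Rougher Priors

If a single baseline is required, one can instead accept the cost imposed by Theorem 1.

**Corollary 3 (Sharpness).** *Use a Matérn GP whose amplitude gives $h=\epsilon\delta_N$, for a fixed $\epsilon>0$. On $\Omega_N$, we have $S_0S_i\asymp\epsilon^{-(D+1)}\rho_N^2$, and $\mathrm{sd}(\mathrm{IG}_i)\asymp\epsilon^{-(D+1)/2}\rho_N$ uniformly on $Q_d$. Moreover,*

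$$\liminf_N\inf_{Q_d}c_z(x,\tilde x)\ge P\big(|Z|\le z-C\epsilon^{s+(D-1)/2}\big).$$

These intervals have minimax length, and the product bound of Theorem 1 is attained. With $\nu=s$, the prescription is to multiply the kernel by a factor of order $N^{1/(2s+D-1)}$. If $s>3/2$, one may instead take $\nu=s-\frac12$ with a fixed amplitude. The half-derivative threshold in Theorem 2 is then exact.

### 5.3 Sets of Models

The cost can be avoided by reporting the range of each quantity over a set of models.

**Corollary 4 (A simultaneous confidence set).** *There is a data-dependent set $\mathcal C\subset\mathcal F$ with $\inf_{F\in\mathcal F}P_F(F\in\mathcal C)\to1$ and the following property. Over $\mathcal C$, every prediction, partial derivative and IG attribution on $B$ varies by at most $C\sqrt{\log N}$ times $r_N$, $N^{-(s-1)/(2s+D)}$ and $\rho_N$, respectively.*

## 6. Conclusion

A distribution over models cannot have optimal error bars for predictions and gradients together with valid error bars for IG. A Bayesian whose prior lies on the model class always ends up with IG intervals that are too short. For the matched GP, the choice of attribution method settles the matter: stable methods inherit the accuracy and coverage of the predictions, and all other path methods lose both.

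Our results concern fixed dimension and large samples, and the exponents become small when $D$ is large. Theorems 1 and 2 average over the baseline, so they do not rule out a prior designed around one particular baseline. We have also not extended Theorem 5 to non-uniform designs.

## Appendix A. Proofs

Section A.1 collects elementary estimates, and Section A.2 proves the GPR lemmas. Section A.3 proves two lemmas that do not involve GPs. Sections A.4 and A.5 prove the general theorems.

### A.1 Frequency Decompositions and Tubes

Put $q=\lfloor s\rfloor+1$ and $\tilde\varphi_j=\varphi_{j-1}+\varphi_j+\varphi_{j+1}$, with $\varphi_{-1}=0$. We use the standard equivalence $\|G\|_s\asymp\sup_j2^{js}\|\varphi_j*G\|_\infty$.

If $G$ has Hölder smoothness above one, then $G=\sum_j\varphi_j*\tilde\varphi_j*G$ in $C^1$. Hence

$$|L(G)|\le\sum_jW_j(L)\,\|\tilde\varphi_j*G\|_\infty.\tag{3}$$

Suppose $\delta\le1$ and $\|\partial^\beta g\|_\infty\lesssim\delta^{s-|\beta|}$ for $|\beta|\le q$. Since $\varphi_j$ has vanishing moments for $j\ge1$, Taylor's formula gives

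$$\|\varphi_j*g\|_\infty\lesssim\delta^s\min\{1,(2^j\delta)^{-q}\},\qquad\text{so}\quad\|g\|_s\lesssim1.\tag{4}$$

For a path attribution $L$, we have $L_j(u)=\mathbb E_\gamma\int\partial_i\varphi_j(\gamma(t)-u)\,d\gamma_i(t)$. Now $\|\partial_i\varphi_j\|_{L^1}\lesssim2^j$ and $|\partial_i\varphi_j(u)|\lesssim2^{j(D+1)}(1+2^j|u_i|)^{-2}$. Since $\gamma_i$ is monotone, it can serve as the variable of integration. Therefore

$$W_j(L)\lesssim2^j,\qquad\|L_j\|_\infty\lesssim2^{jD},\qquad\|L_j\|_{L^2}^2\lesssim2^{jD}W_j(L).\tag{5}$$

Next, take a query in $Q_d$. Write its line as $u_{-i}=\lambda(u_i)$, where $u_{-i}$ omits coordinate $i$ and $\lambda$ is affine. Then $|\lambda'|\lesssim1/d$, and $|\lambda_k'|\ge d$ for some $k\ne i$.

Let $\zeta$ be a translate of a fixed smooth bump of integral one, supported between $\tilde x_i$ and $x_i$. Let $\psi\in C_c^\infty(\mathbb R^{D-1})$ have $\psi(0)=0$ and $\nabla\psi(0)=e_k$. Define the tube function

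$$T_\delta(u)=\zeta(u_i)\,\psi\big((u_{-i}-\lambda(u_i))/\delta\big).$$

On the line, $\partial_iT_\delta=-\zeta(u_i)\lambda_k'/\delta$. Uniformly on $Q_d$ and for $\delta\le1$, it follows that

$$|\mathrm{IG}_i(x,\tilde x|T_\delta)|\ge d/\delta,\qquad\|\partial^\beta T_\delta\|_\infty\lesssim\delta^{-|\beta|},\qquad|\mathrm{supp}\,T_\delta|\lesssim\delta^{D-1}.\tag{6}$$

### A.2 Bias and Variance of GPR

Choose $\epsilon\in(0,1)$ with $b(D+(D+2)\epsilon)<1$. Partition $\mathcal X$ into cells of side $\eta=1/\lceil h^{-1-\epsilon}\rceil$. Let $\mathbb P_N$ be the empirical design measure, and let $\Omega_N$ be the event that every cell $E$ has $|\mathbb P_N(E)/\eta^D-1|\le h^\epsilon$. By Chernoff's bound,

$$P(\Omega_N^c)\le2\eta^{-D}\exp(-N\eta^Dh^{2\epsilon}/3)\le e^{-N^c}$$

for large $N$. On $\Omega_N$, every continuous $g$ satisfies

$$\Big|\mathbb P_Ng-\int_{\mathcal X}g\Big|\le\sum_E\eta^D\Big(h^\epsilon\sup_E|g|+\operatorname*{osc}_Eg\Big).\tag{7}$$

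**Proof of Lemma 1.** The squared reproducing kernel norm of the posterior covariance is $\tau^{-2}\|v\|_H^2+\sigma^{-2}\sum_nv(X_n)^2$. Hence

$$\mathrm{sd}(L)^2=\frac{\sigma^2}N\sup_v\frac{L(v)^2}{\mathbb P_Nv^2+h^{2m}\|v\|_H^2}.$$

Since $m>1+D/2$, the local Sobolev embedding, rescaled and summed over a grid of cubes $E'$ of side $h$, gives

$$\sum_{E'}h^D\sup_{E'}(v^2+h^2|\nabla v|^2)\lesssim\|v\|_h^2.$$

By (7), $|\mathbb P_Nv^2-\int_{\mathcal X}v^2|\lesssim h^\epsilon\|v\|_h^2$. The denominator above is therefore $\lesssim\|v\|_h^2$.

Conversely, let $0\le\chi\le1$ be a smooth cutoff supported in $\mathcal X$ and equal to one near $B$. Then $L(v)=L(\chi v)$ and

$$\|\chi v\|_h^2\le\mathbb P_Nv^2+Ch^\epsilon\|\chi v\|_h^2+Ch^{2m}\|v\|_H^2 .$$

For small $h$, the middle term is absorbed on the left. This proves the first equivalence.

By Plancherel's theorem, $\sup_vL(v)^2/\|v\|_h^2=(2\pi)^{-D}\int|\mathscr FL|^2\widehat K_h$, where $\mathscr FL$ is the Fourier transform of the distribution $L$. The second equivalence follows from $\sum_j\widehat\varphi_j^2\asymp1$. ∎

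**Proof of Lemma 2.** Each of the multipliers $M=\widehat K_h$ and $M=1-\widehat K_h$ satisfies $|\partial^\beta M(\xi)|\lesssim(1+|\xi|)^{-|\beta|}M(\xi)$. Restricting them to dyadic annuli gives

$$\|\tilde\varphi_j*(F-K_h*F)\|_\infty\lesssim\min(1,t_j^{2m})2^{-js},\qquad\|\tilde\varphi_j*K_h*F\|_\infty\lesssim\min(1,t_j^{-2m})2^{-js}.\tag{8}$$

The first assertion follows from (3). We prove the second in three steps.

*Step 1: decay of the equivalent kernel.* Write $K_h(u)=h^{-D}K(u/h)$, so that

$$\widehat K(\omega)=\Big(1+\big(h^2+\textstyle\sum_k\ell_k^2\omega_k^2\big)^m\Big)^{-1}.$$

Uniformly in $h\le1$, we have $|\partial^\alpha\widehat K|\lesssim1+|\omega|^{2m-|\alpha|}$ for $|\omega|\le1$, and $|\partial^\alpha\widehat K|\lesssim|\omega|^{-2m-|\alpha|}$ for $|\omega|\ge1$.

Let $p$ be the integer with $2m+D-1\le p<2m+D$, and let $\theta=\min(1,\nu-1)$. For $|\alpha|\le p$ and $|\beta|\le2$, the functions $(1+|\omega|^\theta)\partial^\alpha(\omega^\beta\widehat K)$ are bounded in $L^1$. Thus $u^\alpha\partial^\beta K(u)$ is uniformly bounded and $\theta$-Hölder. For $|\beta|\le2$ and $|u-u'|\le1$, this yields

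$$|\partial^\beta K(u)|\lesssim(1+|u|)^{-p},\qquad|\partial^\beta K(u)-\partial^\beta K(u')|\lesssim|u-u'|^\theta(1+|u|)^{-p}.\tag{9}$$

*Step 2: an equation for the error.* The function $\bar F$ minimizes $\mathbb P_N(F-v)^2+h^{2m}\|v\|_H^2$. Compare it with $v=\chi\sum_{t_j\le1}\varphi_j*F$, where $\chi$ is now a smooth cutoff equal to one on $\mathcal X$. We have $|F-v|\lesssim h^s$ on $\mathcal X$, and $\|v\|_H\lesssim\sum_{t_j\le1}2^{j(m-s)}\lesssim h^{s-m}$.

Hence $\|\bar F\|_H\lesssim h^{s-m}$. By Sobolev embedding, $U=F-\bar F$ satisfies $\|U\|_{C^1(\mathbb R^D)}\lesssim h^{s-m}$.

The Euler–Lagrange equation is $h^{2m}\mathsf A\bar F=U\mathbb P_N$, where $\mathsf A$ is the Fourier multiplier with symbol $A$. Adding $\bar F$ to both sides and convolving with $K_h$ gives

$$V:=\bar F-K_h*F=K_h*\big(U(\mathbb P_N-du)\big),\tag{10}$$

where $du$ is Lebesgue measure on $\mathbb R^D$.

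*Step 3: iteration.* Put $[G]_{E,r}=\max_{|\beta|\le r}h^{|\beta|}\sup_E|\partial^\beta G|$, $\kappa=\epsilon\theta$ and $n_0=\lceil m/\kappa\rceil+1$. Choose cubes $\mathcal X=B_0\supset\dots\supset B_{n_0}\supset B$, each in the interior of the previous one.

Let $\chi_l$ be a smooth cutoff supported in $B_l$ and equal to one near $B_{l+1}$. Differentiate (10) at most twice at a point of $B_{l+1}$, and split $U=\chi_lU+(1-\chi_l)U$.

By (7), (9) and $\eta/h\le h^\epsilon$, the first part contributes $\lesssim h^\kappa[U]_{B_l,1}$. The second part is supported at a fixed distance from the point. By (9), it contributes $\lesssim h^{p-D}\|U\|_\infty\lesssim h^{s+m-1}\le h^{s+1}$. Therefore

$$[V]_{B_{l+1},2}\lesssim h^\kappa[U]_{B_l,1}+h^{s+1}.\tag{11}$$

By (8), $[F-K_h*F]_{\mathbb R^D,1}\lesssim h^s$. Since $U=(F-K_h*F)-V$, we obtain

$$[U]_{B_{l+1},1}\lesssim h^s+h^\kappa[U]_{B_l,1}.$$

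Starting from $[U]_{B_0,1}\lesssim h^{s-m}$, this gives $[U]_{B_{n_0-1},1}\lesssim h^s$. Then (11) gives $[V]_{B_{n_0},2}\lesssim h^{s+\kappa}$.

Finally, let $\chi'$ be a cutoff supported in $B_{n_0}$ and equal to one near $B$. Then $L(V)=L(\chi'V)$ and $\|\tilde\varphi_j*(\chi'V)\|_\infty\lesssim h^{s+\kappa}\min(1,t_j^{-2})$. Apply (3). ∎

**Derivation of Table 1.** For $L(F)=\partial^\beta F(x)$ with $|\beta|\le1$, we have $W_j\asymp2^{j|\beta|}$ and $\|L_j\|_{L^2}^2\asymp2^{j(D+2|\beta|)}$. The lemmas then give the first two rows, and (5) gives the third.

By (6) and interpolation between Sobolev norms of integer order, $\|T_h\|_h^2\lesssim h^{D-1}$. Taking $v=T_h$ in Lemma 1 gives the lower bound in the last row.

### A.3 Short Intervals and Average Variance

The next lemma works around every $F_0\in\mathcal F$, including the extreme points of $\mathcal F$. This is what allows an arbitrary prior in Theorem 2.

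**Lemma 3 (Short intervals do not cover).** *Let $g\in\mathcal F$ satisfy $N\|g\|_{L^2}^2\le1$ and $L(g)\neq0$. For every $F_0\in\mathcal F$ and every data-dependent interval $I$,*

$$\inf_{F\in\mathcal F}P_F(L(F)\in I)^2\lesssim\mathbb E_{F_0}\min\{1,|I|/|L(g)|\}.$$

**Proof.** Let $g_1$ collect the wavelet terms of $g$ whose coefficients have a nonpositive product with those of $F_0$, and put $g_2=g_1-g$. The coefficients of $g_2$ also have a nonpositive product with those of $F_0$. Hence $F_0+tg_1$ and $F_0+tg_2$ lie in $\mathcal F$ for $0\le t\le1$.

One of $g_1,g_2$, call it $g'$, has $|L(g')|\ge|L(g)|/2$. It satisfies $N\|g'\|_{L^2}^2\le1$ by orthogonality, and $\|g'\|_\infty\lesssim1$ because $g'\in\mathcal F$.

Let $F_t=F_0+tg'$ and $\Lambda_t=dP_{F_t}/dP_{F_0}$. Then

$$\mathbb E_{F_0}\Lambda_t^2=\Big(\int_{\mathcal X}e^{t^2g'(u)^2/\sigma^2}du\Big)^N\le e^{CN\|g'\|_{L^2}^2}\lesssim1 .$$

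The set $\{t\in[0,1]:L(F_t)\in I\}$ has measure at most $\min\{1,|I|/|L(g')|\}$. By the Cauchy–Schwarz inequality,

$$\int_0^1P_{F_t}(L(F_t)\in I)\,dt=\mathbb E_{F_0}\int_0^1\Lambda_t\mathbf 1\{L(F_t)\in I\}\,dt\lesssim\Big(\mathbb E_{F_0}\min\Big\{1,\frac{|I|}{|L(g')|}\Big\}\Big)^{1/2}.$$

The infimum over $\mathcal F$ is at most the average on the left. ∎

Apply the lemma to $g=c\,\delta_N^sT_{\delta_N}$. By (4) and (6), this choice is admissible for a small constant $c$, and its IG attribution has size $\gtrsim\rho_N$. Thus, uniformly on $Q_d$,

$$\inf_{F\in\mathcal F}P_F\big(\mathrm{IG}_i(x,\tilde x|F)\in I\big)^2\lesssim\mathbb E_{F_0}\min\{1,|I|/\rho_N\}.\tag{12}$$

**Lemma 4 (Average size of IG).** *For every $G\in C^1(B)$,*

$$\int_{B^2}\mathrm{IG}_i(x,\tilde x|G)^2\,dx\,d\tilde x\lesssim\|G\|_{L^2(B)}\|\partial_iG\|_{L^2(B)}.$$

**Proof.** After rescaling, take $B=[0,1]^D$. First let $G$ be a finite cosine series, written as $\sum_{\xi\in\pi\mathbb Z^D}c_\xi e^{\mathrm i\xi\cdot u}$. With $v=x-\tilde x$,

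$$\mathrm{IG}_i(x,\tilde x|G)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot\tilde x}M_\xi(v),\qquad M_\xi(v)=\mathrm i\,v_i\xi_i\int_0^1e^{\mathrm it\xi\cdot v}dt .$$

Plancherel's theorem in the variable $v_i$ gives $\int_{-1}^1|M_\xi(v)|^2dv_i\le2\pi|\xi_i|$.

Enlarge the region of integration to $\tilde x,v\in[-1,1]^D$ and apply Parseval's identity in $\tilde x$. The integral is then $\lesssim\sum_\xi|\xi_i||c_\xi|^2$, and the Cauchy–Schwarz inequality gives the claim.

For general $G$, the cosine partial sums converge to $G$ in $L^2$, and their $i$th derivatives converge to $\partial_iG$ in $L^2$. The left side passes to the limit because it is always $\lesssim\|\partial_iG\|_{L^2}^2$. To see this, use the Cauchy–Schwarz inequality in $t$ and integrate first over whichever of $x,\tilde x$ has weight at least $1/2$. ∎

### A.4 The Uncertainty Principle

**Proof of Theorem 1.** Coverage is upper semicontinuous in $F$ for the $C^1(\mathcal X)$ topology. So $c_z$ is an infimum over a fixed countable set, and it is measurable in the query.

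Square (12) with $I=I_z$ and apply Jensen's inequality. This gives

$$c_z(x,\tilde x)^4\lesssim\mathbb E_{F_0}\min\{1,z^2\,\mathrm{sd}(\mathrm{IG}_i)^2/\rho_N^2\}.$$

Let $G$ be a draw from $\Pi$ minus the mean of $\Pi$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$\int_{B^2}\mathrm{sd}(\mathrm{IG}_i)^2\,dx\,d\tilde x\lesssim\mathbb E_\Pi\big[\|G\|_{L^2(B)}\|\partial_iG\|_{L^2(B)}\big]\le S_0S_i.$$

Integrate the first display over $Q_d$, using $\int\min(1,f)\le\min(1,\int f)$ on a set of measure at most one. This proves the inequality.

The last assertion holds because $\mathbb E\min(1,Y)\ge2c$ implies $P(Y\ge c)\ge c$. ∎

**Proof of Theorem 2.** Let $\widetilde F$ equal the posterior mean of an auxiliary Matérn GP with $\nu=s'$ and $h=N^{-1/(2s'+D)}$ on $\Omega_N$, and zero otherwise. Apply Table 1 and (2) with $s'$ in place of $s$. Since the bias is linear in $F$,

$$\mathbb E_F\|\partial^\beta(\widetilde F-F)\|_{L^2(B)}^2\lesssim(1+\|F\|_{s',\mathcal X}^2)\,h^{2s'-2|\beta|},\qquad|\beta|\le1 .$$

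Averaged over $F\sim\pi$, the posterior variance under $\pi$ is the smallest possible mean squared error. It is therefore at most that of $\widetilde F$. This gives $\int\mathbb E_FS_0^2\,d\pi\lesssim h^{2s'}$ and $\int\mathbb E_FS_i^2\,d\pi\lesssim h^{2s'-2}$, and so

$$\int\mathbb E_F[S_0S_i]\,\pi(dF)\lesssim h^{2s'-1}=\rho_N^2N^{-\mu}.$$

In case 1, some $F_0\in\mathcal F$ has $\mathbb E_{F_0}[S_0S_i]$ no larger than this average. In case 2, posterior variances depend only on the design, so $F_0=0$ attains the average. Apply Theorem 1 with this $F_0$.

Convergence in measure on $B^2$ follows by letting $d\to0$. ∎

### A.5 Rates and Classification

**Proof of Theorem 4.** For the upper bound, use a Matérn posterior mean with $h=\delta_N$. By Table 1, its bias and standard deviation are both $O(\rho_N)$. The lower bound for IG follows from (12), applied to an interval of fixed length around any estimator.

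For a general path method, let $L=\sum_i\mathrm{attr}_i$. Let $v_\delta(u)=\psi((u-x)/\delta)$, where $\psi$ is a smooth, compactly supported radial bump with $\psi(0)=1$. By completeness and dominated convergence,

$$L(v_\delta)\to P(\gamma(0)\ne x)>0\qquad\text{as }\delta\to0.\tag{13}$$

Lemma 3 with $g=c\,\delta^sv_\delta$ and $\delta=N^{-1/(2s+D)}$ gives $e_N^*\gtrsim r_N$. ∎

**Proof of Theorem 5.** In this proof, constants may depend on the fixed $\tau$ and on the method. Put $W_j=\max_iW_j(\mathrm{attr}_i)$. By Lemma 1 and (5), at any admissible bandwidth,

$$\mathrm{sd}^2\lesssim\frac1{Nh^D}\sum_j\min(t_j^D,t_j^{-2s})W_j.\tag{14}$$

For the matched GP, $(Nh^D)^{-1}\asymp h^{2s}$.

*Stable methods.* Lemma 2 bounds the bias by $C(h^s+h^{s+\kappa}\log(1/h))\lesssim h^s$, and (14) gives $\mathrm{sd}\lesssim h^s$. Since $\|v_h\|_h^2\lesssim h^D$, Lemma 1 and (13) give $\mathrm{sd}\gtrsim h^s$. Now (2) yields (b) and (c), and Theorem 4 shows that (c) implies (d).

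It remains to show that an unstable method fails (d) and has zero $\liminf$ in (b).

*Choice of scales.* Fix $1<r<\min(s,2)$. We claim that there are indices $J$, with $W_J$ arbitrarily large, such that

$$W_j\le W_J\max(1,2^{r(j-J)})\quad\text{for all }j.\tag{15}$$

This is the classical device of Pólya peaks. Choose $j_0$ with $W_{j_0}$ large and $W_{j_0}=\max_{j\le j_0}W_j$. By (5), $2^{-rj}W_j\to0$, so this sequence attains its maximum over $j\ge j_0$ at some $J$. That gives (15) for $j\ge j_0$. It also gives $W_J\ge W_{j_0}$, which covers $j<j_0$.

Let $J\to\infty$ along such indices, with $W_J\to\infty$. For each $J$, choose $N$ with $1/2\le2^Jh\le2$. Then (14) and (15) give

$$\mathrm{sd}\lesssim h^s\sqrt{W_J}.$$

*A function with large bias.* Let $L=\mathrm{attr}_i$ attain $W_J$, and put $G=\operatorname{sign}L_J$. Define

$$F_J=c\,2^{-Js}\,(1+h^{-2m}\mathsf A^{-1})(\varphi_J*G).$$

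Since $2^Jh\ge1/2$, this multiplier is uniformly bounded on bounded functions with spectrum in the $J$th annulus. Hence $F_J\in\mathcal F$ for a small constant $c$.

By construction, $L(F_J-K_h*F_J)=c\,2^{-Js}W_J$. By Lemma 2 and (15),

$$|L(\bar F_J-K_h*F_J)|\lesssim h^{s+\kappa}\log(1/h)\,W_J.$$

The bias at $F_J$ is therefore $\gtrsim h^sW_J$ on $\Omega_N$. By (2), the coverage in (b) is at most

$$P(\Omega_N^c)+P\big(|Z|\ge c'\sqrt{W_J}-z\big)\longrightarrow0.$$

It also follows that $e_N(\widehat a)\gtrsim h^sW_J$.

*A better estimator.* At the same $N$, change the amplitude so that the bandwidth is $h'=\epsilon h$, where

$$\epsilon=\max\big\{W_J^{-1/(2D+2r)},\,1/\log N\big\}\to0.$$

By (15), $W_j\lesssim\epsilon^{-r}W_J\max\{1,(2^jh')^r\}$. By Lemma 2, the new posterior mean has bias $\lesssim\epsilon^{s-r}h^sW_J$. By (14), its standard deviation is $\lesssim\epsilon^{-(D+r)/2}h^s\sqrt{W_J}\le h^sW_J^{3/4}$.

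Both are $o(h^sW_J)$. Hence $e_N^*=o(e_N(\widehat a))$ along this subsequence, and (d) fails. ∎

## Appendix B. Derivations for Specific Models

### ARD-SE Kernel (Corollary 1)

Under the stated bounds, the spectral density of the kernel is at most

$$CN^{R(D+1)}e^{-N^{-2b}|\xi|^2/2}\le C_mN^{R(D+1)+2bm}(1+|\xi|^2)^{-m}$$

for every $m$. By (1), the posterior variance increases with the spectral density and with the noise variance. It is therefore bounded by that of a deterministic Matérn model with noise variance $R$ and bandwidth

$$h\asymp N^{-b-(R(D+1)+1)/(2m)}.$$

For large $m$, we have $h/\delta_N\to\infty$. Table 1 then gives $\mathrm{sd}(\mathrm{IG}_i)\lesssim(Nh^{D+1})^{-1/2}=o(\rho_N)$, with probability tending to one under $F_0$. Apply (12). ∎

### A Single Unfavorable Function (Theorem 3)

Choose coordinates with $\tilde x=0$ and $i=1$. Fix $\epsilon>0$ with

$$(s-1)(1+\epsilon)^2<s-1+\min(\kappa,\tfrac12),$$

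and put $\lambda_l=2^{(1+\epsilon)^l}$. Let $\chi$ be a smooth cutoff equal to one near $B$, and define

$$F_0=c\sum_{l\ge1}g_l,\qquad g_l(u)=\lambda_l^{-s}\,\chi(u)\,e^{-1/u_1^2}\sin(\lambda_lu_2/u_1).$$

The exponential absorbs all powers of $1/u_1$, so $\|\partial^\beta g_l\|_\infty\lesssim\lambda_l^{|\beta|-s}$. Summing (4) over this lacunary sequence shows that $F_0\in\mathcal F$ for small $c$.

The ratio $u_2/u_1$ is constant along each path, so

$$\mathrm{IG}_1(x,0|g_l)=-\lambda_l^{1-s}a(x)\cos(\lambda_lx_2/x_1)+O(\lambda_l^{-s}),\qquad a(x)=\frac{x_2}{x_1}\int_0^1e^{-1/(tx_1)^2}\frac{dt}t .$$

Given $N$, let $l$ be the first index with $\lambda_l\ge h^{-1-\epsilon}$, and write $\lambda=\lambda_l$. Both $1/h$ and $\lambda_{l-1}$ are $o(\lambda)$, and $\lambda\le h^{-(1+\epsilon)^2}$. By the choice of $\epsilon$, each of the following is $o(\lambda^{1-s})$ on $\Omega_N$, uniformly in $x$:

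- the posterior standard deviation, which is $O(h^{s-1/2})$ by Table 1;
- the attribution of $\bar F_0-K_h*F_0$, which is $O(h^{s-1+\kappa})$ by Lemma 2 and (5);
- the attribution of $\sum_{l'>l}g_{l'}$, which is $O(\lambda_{l+1}^{1-s})$.

Let $G(x)=\mathrm{IG}_1(x,0\,|\,c\sum_{l'<l}g_{l'}-K_h*F_0)$. By (2), there is a deterministic sequence $\epsilon_N\to0$ such that coverage tends to zero uniformly outside the set

$$E_N=\{x\in B:\ |\lambda^{s-1}G(x)-c\,a(x)\cos(\lambda x_2/x_1)|\le\epsilon_N\}.$$

We show that $|E_N|\to0$. By (8) and the bounds on $g_{l'}$,

$$|\partial_2^{q-1}G|\lesssim\max(\lambda_{l-1},1/h)^{q-s}=o(\lambda^{q-s}).$$

Fix all coordinates except $x_2$, with $x_1\ne0$. Restrict to $|x_2|\ge d'>0$, and divide this range into periods of the cosine. On each period, $\lambda^{s-1}G$ is within $o(1)$ of a polynomial of degree at most $q-2$. On the same period, $a$ is within $o(1)$ of a constant that is bounded away from zero.

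Now

$$\sup_{\deg P\le q-2}\big|\{t\in[0,2\pi]:|P(t)-\cos t|\le\epsilon'\}\big|\to0\qquad\text{as }\epsilon'\to0.$$

Otherwise, Remez's inequality would bound an offending sequence of polynomials. A limit of that sequence would equal the cosine on a set of positive measure, which is impossible by analyticity.

Thus $E_N$ occupies a uniformly vanishing fraction of each period. Letting $d'\to0$ and integrating over the other coordinates by dominated convergence gives $|E_N|\to0$. ∎

### Shapley Values, Expected Gradients and Single Paths (Corollary 2)

*Shapley values and axis-parallel paths.* Along a segment parallel to an axis, the attribution is a difference of two function values. For the Shapley value, and for any finite chain of such segments, we therefore have $|\mathrm{attr}_i(G)|\le C\|G\|_\infty$. This implies stability.

*Expected gradients.* Put $x=0$ and let $w$ be the baseline density. A change of variables gives

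$$\mathrm{attr}_i(F)=\int\partial_iF(u)\,Y(u)\,du,\qquad Y(u)=-u_i\int_1^\infty t^{D-1}w(tu)\,dt.$$

The function $Y$ has compact support, and $|\partial^\beta Y(u)|\lesssim|u|^{1-D-|\beta|}$ for $|\beta|\le2$. Split it smoothly into pieces $Y_l$ supported where $|u|\asymp2^{-l}$. Then $\|Y_l\|_{L^1}\lesssim2^{-l}$ and $\|\nabla^2Y_l\|_{L^1}\lesssim2^l$. For $j\ge1$,

$$W_j(\mathrm{attr}_i)\le\sum_l\|\partial_i\varphi_j*Y_l\|_{L^1}\lesssim\sum_l\min(2^{j-l},2^{l-j})\lesssim1.$$

*Other single paths.* Parametrize $\gamma$ by arc length. By monotonicity, $|\gamma(t)-\gamma(t')|\ge|t-t'|/\sqrt D$.

If the tangent is always parallel to an axis, continuity makes it constant on each $C^1$ piece. Otherwise, there is an interval on which $v=\gamma'(t)$ has two nonzero coordinates, one of which we call $i$.

Write $\varphi_j=2^{jD}\varphi(2^j\cdot)$ for $j\ge1$. For $t$ in that interval, dominated convergence gives

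$$2^{-jD}L_j(\gamma(t)+2^{-j}u)\to\Phi_v(u)=v_i\int_{\mathbb R}\partial_i\varphi(t'v-u)\,dt'.$$

On $v^\perp$, the Fourier transform of $\Phi_v$ is a nonzero multiple of $\xi_i\widehat\varphi(\xi)$. It does not vanish identically, because $v$ is not parallel to $e_i$.

By continuity, there are $R$ and $c>0$ such that $\int_{|u|\le R}|\Phi_{\gamma'(t)}|\ge c$ on a subinterval. Taking $n$ distinct points of it and applying Fatou's lemma gives $\liminf_jW_j\ge nc$. Since $n$ is arbitrary, the method is unstable.

*Coverage of individual features.* Let $v_h$ be the radial bump from (13). For the Shapley value, $\mathrm{attr}_i(v_h)$ converges to the probability that feature $i$ is the last to move. This is at least $P(\tilde x_i\neq x_i)/D$. For expected gradients, it converges to $\mathbb E[(x_i-\tilde x_i)^2/|x-\tilde x|^2]>0$.

In both cases, Lemma 1 gives $\mathrm{sd}(\mathrm{attr}_i)\gtrsim\tau h^s$, and Lemma 2 gives bias $\lesssim h^s$. Apply (2). ∎

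### Rougher Priors and Confidence Sets (Corollaries 3 and 4)

For Corollary 3, substitute $h=\epsilon\delta_N$ in Table 1 and use $(N\delta_N^{D+1})^{-1/2}=\rho_N$. This gives the stated widths. The ratio of bias to standard deviation for IG is $\lesssim\epsilon^{s-1+(D+1)/2}$, so (2) gives the coverage.

For Corollary 4, take a grid in $B$ of mesh $N^{-R}$. Estimate values and derivatives at grid points with the matched GP. Estimate IG at pairs of grid points with bandwidth $\delta_N$.

Let $\mathcal C$ consist of the functions in $\mathcal F$ that agree with each estimate to within $C\sqrt{\log N}$ times the corresponding rate. There are polynomially many constraints. For large $C$, Table 1, (2) and a union bound show that the truth satisfies them all with probability tending to one, uniformly over $\mathcal F$.

The gradients of functions in $\mathcal F$ are uniformly Hölder continuous. For large $R$, the bounds on the ranges therefore extend from the grid to all points and queries. ∎

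## References

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31.

Bilodeau, B., Jaques, N., Koh, P. W. and Kim, B. (2024). Impossibility theorems for feature attribution. *Proceedings of the National Academy of Sciences*, 121.

Butler, K., Feng, G. and Djurić, P. M. (2024). Explainable learning with Gaussian processes. arXiv:2403.07072.

Bykov, K. et al. (2021). Explaining Bayesian neural networks. arXiv:2108.10346.

Chau, S. L., Muandet, K. and Sejdinovic, D. (2023). Explaining the uncertain: Stochastic Shapley values for Gaussian process models. arXiv:2305.15167.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Annals of Statistics*, 21.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

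Erion, G., Janizek, J. D., Sturmfels, P., Lundberg, S. M. and Lee, S.-I. (2021). Improving performance of deep learning models with axiomatic attribution priors and expected gradients. *Nature Machine Intelligence*, 3.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Annals of Statistics*, 27.

Friedman, E. J. (2004). Paths and consistency in additive cost sharing. *International Journal of Game Theory*, 32.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Annals of Statistics*, 39.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25.

Lundstrom, D., Huang, T. and Razaviyayn, M. (2022). A rigorous study of integrated gradients method and extensions to internal neuron attributions. *International Conference on Machine Learning*.

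Miftachov, R., Keilbar, G. and Härdle, W. K. (2024). Shapley curves: A smoothing perspective. *Journal of Business & Economic Statistics*.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, 29.

Seitz, S. (2022). Gradient-based explanations for Gaussian process regression and classification models. arXiv:2205.12797.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Annals of Statistics*, 12.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Sundararajan, M., Taly, A. and Yan, Q. (2017). Axiomatic attribution for deep networks. *International Conference on Machine Learning*.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Annals of Statistics*, 43.

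van der Vaart, A. W. and van Zanten, J. H. (2007). Bayesian inference with rescaled Gaussian process priors. *Electronic Journal of Statistics*, 1.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12.

Whitehouse, J., Sawarni, A. and Syrgkanis, V. (2026). Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
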